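# Nearly Maximally Predictive Features by Rounding Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal prediction of a hidden Markov process typically takes infinitely many features. Marzen and Crutchfield used the fractal dimensions of a process' mixed states to bound how fast the number and the coding cost of features grow as the tolerated loss shrinks. Here, we give a short proof of their bounds. Rounding a mixed state upward cannot lower the weight of any future, so the only loss comes from renormalizing. For a generator with $n$ states, cubes of side $\epsilon$ therefore discard at most $\log(1+n\epsilon)$ nats about the entire future. The estimate uses only Gibbs' inequality, and it is sharper than the one it replaces.

*Keywords:* hidden Markov models, mixed states, predictive distortion, dimension, Gibbs' inequality

---

A predictor with limited memory must treat some different pasts as the same. For a process generated by a finite hidden Markov model (HMM), it is natural to merge pasts that leave nearly the same distribution over hidden states, that is, nearly the same *mixed state* [1]. Marzen and Crutchfield [2] found that doing so ties the resources needed for prediction to the fractal dimensions of the mixed states. One of these dimensions has since been developed as a complexity measure [3].

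The heart of their result is that coarse-graining at scale $\epsilon$ loses $o(\epsilon^\gamma)$ information about the future, for every $\gamma<1$. Appendix B of Ref. [2] compares length-$L$ futures in total variation and then applies an entropy-continuity theorem [4]. The resulting bound grows with $L$, so the limits $L\to\infty$ and $\epsilon\to0$ have to be exchanged. The uniformity this requires is supported there by what the authors call a plausibility argument.

Related estimates appear elsewhere. Work on channel degrading bounds the information lost about a finite input when similar posteriors are merged [5, 6]. One could adapt it by first reducing the future to the hidden state and then estimating differences of $-p\log p$. Closest to our argument, Feng and Meng [7, Sec. 3] observe that a *relative* approximation of a mixed state controls all future events at once. They build recursively updated predictors and assume strictly positive transitions, which keeps mixed states away from the simplex boundary.

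Here, we note that only one side of a relative approximation is needed, and that the upper corner of an ordinary cube supplies it, even at the boundary. Normalizing an upper envelope is Shtarkov's device from universal coding [8], and one-sided domination of mixture weights also underlies the ratio covers of Ref. [9]. Our contribution is to apply these ideas to mixed-state cubes, where they reduce the distortion estimate to a single line, Eq. (6).

***Background.*** Let $(X_t)$ be a stationary process over a finite alphabet, generated by an HMM with $n$ states. We do not require the HMM to be minimal or irreducible, or its transitions to be positive. Write $X_{a:b}=X_a\cdots X_{b-1}$, with $X_{:0}$ the past and $X_{0:}$ the future. Logarithms are natural and $\langle\cdot\rangle$ denotes expectation.

Let $G$ be the hidden state between past and future, so that the two are independent given $G$. The *mixed state* is the random vector $Y$ with $Y_g=\Pr(G=g\mid X_{:0})$. Fix a horizon $L$, put $W=X_{0:L}$, and let $P_g$ be the distribution of $W$ when the HMM starts in state $g$. For a vector $v\ge0$, set:

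$$
P_v=\sum_g v_gP_g \qquad\text{and}\qquad |v|=\sum_g v_g .
$$

Then $P_v$ has total mass $|v|$, and conditional independence gives:

$$
\Pr(W=w\mid X_{:0})=P_Y(w). \tag{1}
$$

A *feature* $\mathcal R$ is a finite-valued function of the past. Its *predictive distortion* is $d(\mathcal R)=\mathrm I[X_{:0};X_{0:}\mid\mathcal R]$. This is the increasing limit, as $L\to\infty$, of:

$$
d_L(\mathcal R)=\mathrm H[W\mid\mathcal R]-\mathrm H[W\mid X_{:0}].
$$

Among features with $d(\mathcal R)\le\delta$, let $F^*(\delta)$ be the least number of values and $H^*(\delta)$ the infimum of the coding cost $\mathrm H[\mathcal R]$.

To define dimensions, divide $\mathbb R^n$ into half-open cubes of side $\epsilon$ and name each cube by its upper corner. The cube containing $Y$ is then:

$$
\mathcal R_\epsilon=\big(\epsilon\lceil Y_1/\epsilon\rceil,\dots,\epsilon\lceil Y_n/\epsilon\rceil\big). \tag{2}
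$$

If $N_\epsilon$ cubes meet the support of $Y$'s distribution, the *box-counting* and *information dimensions* are:

$$
\dim_0(Y)=\limsup_{\epsilon\to0}\frac{\log N_\epsilon}{\log(1/\epsilon)},\qquad
\dim_1(Y)=\limsup_{\epsilon\to0}\frac{\mathrm H[\mathcal R_\epsilon]}{\log(1/\epsilon)} .
$$

Finally, the *topological entropy* $h_0$ and the *entropy rate* $h_\mu$ are defined by the growth of length-$m$ words. There are $e^{(h_0+o(1))m}$ of positive probability, and $\mathrm H[X_{0:m}]=(h_\mu+o(1))m$. For any stationary finite-alphabet process, $h_\mu(\ell)=\mathrm H[X_0\mid X_{-\ell:0}]$ decreases to $h_\mu=\mathrm H[X_0\mid X_{:0}]$ [10].

***Results.*** Upper bounds on $F^*$ and $H^*$ come from exhibiting features, and we use the same two families as Ref. [2]. The simplification is that we never compute the best forecast for a cube, since any forecast gives an upper bound.

Specifically, assign to each feature value $r$ a probability distribution $Q_r$ over length-$L$ words. Gibbs' inequality, that entropy is at most cross-entropy [10], says $\mathrm H[W\mid\mathcal R]\le\langle-\log Q_{\mathcal R}(W)\rangle$. By Eq. (1), $\mathrm H[W\mid X_{:0}]=\langle-\log P_Y(W)\rangle$. Subtracting gives:

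$$
d_L(\mathcal R)\le\Big\langle\log\frac{P_Y(W)}{Q_{\mathcal R}(W)}\Big\rangle . \tag{3}
$$

***Markov Features.*** This part was already short in Ref. [2], and we include it for completeness. Suppose, as there, that $h_\mu(\ell)-h_\mu\le Ke^{-\lambda\ell}$ for constants $K,\lambda>0$. (Reference [11] gives sufficient conditions.) Take the last $m$ symbols as the feature. By the chain rule and stationarity, $\mathrm H[W\mid X_{-m:0}]=\sum_{\ell=m}^{m+L-1}h_\mu(\ell)$ and $\mathrm H[W\mid X_{:0}]=Lh_\mu$. Hence:

$$
d(X_{-m:0})=\sum_{\ell\ge m}\big(h_\mu(\ell)-h_\mu\big)\le\frac{Ke^{-\lambda m}}{1-e^{-\lambda}} .
$$

Distortion at most $\delta$ is thus reached with $m=\lambda^{-1}\log(1/\delta)+O(1)$. The definitions of $h_0$ and $h_\mu$ then give:

$$
\log F^*(\delta)\le\Big(\frac{h_0}{\lambda}+o(1)\Big)\log\frac1\delta,\qquad
H^*(\delta)\le\Big(\frac{h_\mu}{\lambda}+o(1)\Big)\log\frac1\delta . \tag{4}
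$$

***Mixed-State Features.*** Now take the rounded mixed state $\mathcal R=\mathcal R_\epsilon$ of Eq. (2). Rounding lowers no coordinate of $Y$ and raises none by more than $\epsilon$. Since every $P_g$ is nonnegative:

$$
P_Y(w)\le P_{\mathcal R}(w)\ \text{ for every word } w,\qquad 1\le|\mathcal R|\le1+n\epsilon . \tag{5}
$$

Use the forecast $Q_{\mathcal R}=P_{\mathcal R}/|\mathcal R|$ in Eq. (3):

$$
d_L(\mathcal R)\;\le\;\Big\langle\log\frac{|\mathcal R|\,P_Y(W)}{P_{\mathcal R}(W)}\Big\rangle\;\le\;\big\langle\log|\mathcal R|\big\rangle\;\le\;\log(1+n\epsilon). \tag{6}
$$

The ratio is well defined because $P_{\mathcal R}(W)\ge P_Y(W)>0$ almost surely. The right side does not depend on $L$, so for every $\epsilon>0$:

$$
\boxed{\,d(\mathcal R_\epsilon)\le\log(1+n\epsilon)\le n\epsilon\,.} \tag{7}
$$

This implies the $o(\epsilon^\gamma)$ estimate of Ref. [2]. Choosing $\epsilon=\delta/n$, we find for every $\delta>0$:

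$$
F^*(\delta)\le N_{\delta/n}\qquad\text{and}\qquad H^*(\delta)\le\mathrm H[\mathcal R_{\delta/n}]. \tag{8}
$$

***Resource-Prediction Tradeoff.*** Since $\log(n/\delta)/\log(1/\delta)\to1$, Eq. (8) bounds the growth rates of $\log F^*$ and $H^*$ by the two dimensions. Combined with Eq. (4), this proves that for every stationary process generated by a finite HMM:

$$
\limsup_{\delta\to0}\frac{\log F^*(\delta)}{\log(1/\delta)}\le\min\Big(\frac{h_0}{\lambda},\,\dim_0(Y)\Big) \tag{9}
$$

and:

$$
\limsup_{\delta\to0}\frac{H^*(\delta)}{\log(1/\delta)}\le\min\Big(\frac{h_\mu}{\lambda},\,\dim_1(Y)\Big). \tag{10}
$$

These are the main bounds of Ref. [2], its Eqs. (7) and (8). The entries containing $\lambda$ apply whenever the entropy-rate estimates converge at that exponential rate. The dimension entries hold unconditionally. ∎

Nothing is lost if the scaling laws are instead read up to constant factors. If $N_\epsilon=O(\epsilon^{-\dim_0(Y)})$, then Eq. (8) gives $F^*(\delta)=O(\delta^{-\dim_0(Y)})$. If there are $O(e^{h_0m})$ words of length $m$, our choice of $m$ gives $F^*(\delta)=O(\delta^{-h_0/\lambda})$.

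***Conclusion.*** An additive error in word probabilities translates into an entropy bound that grows with word length. Rounding up avoids this, because the forecast then undervalues no word, however long, by more than a factor $1+n\epsilon$. The proof therefore needs no total-variation estimate, entropy continuity, reduction to the hidden state, or exchange of limits.

The proof above is complete without the Supplementary Materials, which give further uses of the same device. Appendix A treats other partitions and recovers the secondary estimates of Ref. [2]. Appendix B shows that $\dim_1(Y)$ in Eq. (10) can always be halved, and that the halved rate is exact for nondegenerate generators. We have not addressed the heuristic predictions in Ref. [2] about model size versus data length.

---

## Supplementary Materials

### Appendix A: Other partitions and isolated mixed states

Let $\mathcal R$ be the cell containing $Y$ in any finite measurable partition of the simplex whose cells have width at most $\epsilon$ in each coordinate. (For tilted cubes of side $\epsilon$, replace $\epsilon$ by $\sqrt n\,\epsilon$.) Let $u_g$ be the essential supremum of $Y_g$ on that cell. Then $u$ is a function of $\mathcal R$, and $Y_g\le u_g\le Y_g+\epsilon$ almost surely. With the forecast $P_u/|u|$, the calculation in Eq. (6) gives $d(\mathcal R)\le\langle\log|u|\rangle$.

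On a cell where $Y$ is almost surely constant, $u=Y$ and so $\log|u|=0$. If the remaining cells have total probability $p$, then:

$$
d(\mathcal R)\le p\,\log(1+n\epsilon).
$$

This is a horizon-free form of the refinement that Ref. [2] uses for countably many mixed states. Taking $L=1$ also gives an entropy-rate estimate: $0\le\mathrm H[X_0\mid\mathcal R]-h_\mu\le pn\epsilon$.

### Appendix B: Halving the coding cost

Let $\mathcal Z$ be any feature and $u$ a function of $\mathcal Z$ with $u\ge Y$ coordinatewise. In place of $P_Y\le P_u$, use the log-sum inequality [10]:

$$
P_Y(w)\log\frac{P_Y(w)}{P_u(w)}\le\sum_gY_gP_g(w)\log\frac{Y_g}{u_g}.
$$

Terms with $u_g=0$ are omitted throughout. Sum over $w$, apply Eq. (3) with the forecast $P_u/|u|$, and use $\log t\le t-1$ on each logarithm:

$$
d(\mathcal Z)\le\Big\langle\sum_gY_g\log\frac{Y_g}{u_g}+\log|u|\Big\rangle\le\Big\langle\sum_g\frac{(u_g-Y_g)^2}{u_g}\Big\rangle . \tag{B1}
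$$

Now round square roots upward, an instance of the familiar technique of companding [12]. Put $\mathcal Z_g=\epsilon\lceil\sqrt{Y_g}/\epsilon\rceil$ and $u_g=\mathcal Z_g^2$. Then $0\le u_g-Y_g\le2\epsilon\mathcal Z_g$, so Eq. (B1) gives $d(\mathcal Z)\le4n\epsilon^2$.

This feature costs little more than $\mathcal R=\mathcal R_\epsilon$. If $\mathcal R_g=0$, then $\mathcal Z_g=0$. If $\mathcal R_g=r>0$, then $r\ge\max(Y_g,\epsilon)$ and $\sqrt{Y_g}$ lies in an interval of length $\sqrt r-\sqrt{r-\epsilon}\le\epsilon/\sqrt r$. That leaves at most $2+r^{-1/2}$ values for $\mathcal Z_g$. Therefore:

$$
\mathrm H[\mathcal Z]\le\mathrm H[\mathcal R_\epsilon]+\sum_g\Big\langle\mathbf 1_{\{Y_g>0\}}\log\big(2+\max(Y_g,\epsilon)^{-1/2}\big)\Big\rangle .
$$

After division by $\log(1/\epsilon)$, each integrand is at most $1$ for $\epsilon\le1/4$ and tends to $0$ pointwise. By dominated convergence, the sum is $o(\log(1/\epsilon))$. Taking $\epsilon=\sqrt{\delta/(4n)}$ yields, for every finite HMM:

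$$
\limsup_{\delta\to0}\frac{H^*(\delta)}{\log(1/\delta)}\le\frac12\dim_1(Y). \tag{B2}
$$

Equality holds when $P_1,\dots,P_n$ are linearly independent for some $L$. The argument is the usual link between squared error and information dimension [13]. Independence gives a $c>0$ with $\|P_y-P_{y'}\|_1\ge c\|y-y'\|_1$ on the simplex. Take any feature $\mathcal Z$ with distortion at most $\delta$, and let $\bar Y$ be the conditional mean of $Y$ given $\mathcal Z$. Then $W$ has distribution $P_{\bar Y}$ given $\mathcal Z$. Pinsker's inequality, $D_{\mathrm{KL}}(P\|Q)\ge\frac12\|P-Q\|_1^2$, gives:

$$
\delta\ge d_L(\mathcal Z)=\big\langle D_{\mathrm{KL}}(P_Y\|P_{\bar Y})\big\rangle\ge\frac{c^2}{2}\big\langle\|Y-\bar Y\|_1^2\big\rangle .
$$

Set $\epsilon=\sqrt\delta$. By Cauchy–Schwarz, the integers $J_g=\lceil Y_g/\epsilon\rceil-\lceil\bar Y_g/\epsilon\rceil$ satisfy $\langle|J_g|\rangle\le1+\sqrt2/c$. Gibbs' inequality against the distribution $2^{-|j|}/3$ on the integers then gives $\mathrm H[J_g]\le\log3+(1+\sqrt2/c)\log2$. Since $\mathcal Z$ and $J$ determine $\mathcal R_\epsilon$:

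$$
H^*(\delta)\ge\mathrm H[\mathcal R_{\sqrt\delta}]-O(1).
$$

Dividing by $\log(1/\delta)$ and taking the upper limit gives equality in Eq. (B2).
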